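\documentclass[12pt,oneside]{amsproc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\ev}{ev}
\newcommand{\Qo}{\mathbb{Q}}
\newcommand{\Fo}{\mathbb{F}_2}
\newcommand{\ko}{\Bbbk}
\newcommand{\Cc}{\mathbf{C}}
\newcommand{\src}{\mathrm{in}}
\newcommand{\snk}{\mathrm{out}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\halt}{\mathrm{halt}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\Lot}{\otimes^{L}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{probl}{Problem}
\theoremstyle{definition}
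\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{con}[thm]{Construction}

\begin{document}

\title[Sheaf cohomology on finite categories]{Sheaf cohomology on finite categories:\\ from minimal complexes to the halting problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a finite poset, one finite complex of stalks computes the cohomology of all sheaves, and an algorithm finds the smallest such complex. We show that no algorithm of this kind exists for finite categories. From a Turing machine we construct a finite category that carries a finite complex of stalks exactly when the machine halts, and is rationally acyclic exactly when it does not. Both properties are therefore undecidable, and the size of the smallest complex has no computable bound. Acyclicity and finiteness of cohomological dimension are undecidable for finite monoids as well. We also obtain a single finite category on which acyclicity of a sheaf is undecidable, and a single finite-dimensional algebra over which finiteness of projective dimension is undecidable. The main text explains the ideas; complete proofs are given in the appendices.
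\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

Sheaf theory turns geometry into linear algebra, and its computational use depends on that linear algebra being finite. For posets, Ayzenberg, Gebhart, Magai and Solomadin~\cite{AGMS} made this precise. They ask for a single cochain complex, assembled from stalks, that computes the cohomology of every sheaf. They determine how many stalks are needed, and give an algorithm that builds an optimal complex.

They also point out that the basic notions make sense on any finite category. Their Problem~3 calls for a system that computes cohomology and minimal resolutions on posets and, if possible, on finite categories. This generality is needed as soon as the underlying structure has feedback, as the transition monoid of an automaton does.

On a finite category each individual cohomology group is still computable, since the Roos complex is finite in each degree. What is lost is the bound on the degree. A program can build a resolution term by term, and the question is whether it can know when to stop. We prove that it cannot.

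The paper has three goals, which determine its structure.
\begin{enumerate}
  \item We state the results in subsection~\ref{subsecContribution} and explain the mechanism informally in Section~\ref{secIntuition}.
  \item We relate them to earlier work in Section~\ref{secReview} and list what remains open in Section~\ref{secProblems}.
  \item We give the rigorous exposition in Appendices~\ref{secMachines}--\ref{secMonoids}.
\end{enumerate}

\subsection{Fundamental notions and ideas}

Throughout, $\ko$ is a field of characteristic zero, for example $\mathbb{R}$. A \textbf{finite category} $\Cc$ has finitely many morphisms and is given by its composition table. Posets are examples, and so are finite monoids, which are the categories with one object.

A \textbf{sheaf} $D$ on $\Cc$ is a functor from $\Cc$ to finite-dimensional vector spaces. Equivalently, it is a finite-dimensional left module over the category algebra $\ko\Cc$. Its \textbf{stalks} are the spaces $D(c)$. Its \textbf{cohomology} is the derived inverse limit
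\[
H^j(\Cc;D)=\Ext^j_{\ko\Cc}(\ko,D),
\]
where $\ko$ denotes the constant sheaf. For $D=\ko$ this is the cohomology of the nerve. We call $\Cc$ \textbf{acyclic} if $H^0(\Cc;\ko)=\ko$ and $H^j(\Cc;\ko)=0$ for all $j>0$. The \textbf{cohomological dimension} of $\Cc$ is the projective dimension of $\ko$.

Following~\cite[Appendix C]{AGMS}, an \textbf{honest complex} on $\Cc$ is a functor from sheaves to cochain complexes with two properties: each graded component is a finite direct sum of stalk functors, and its cohomology is naturally isomorphic to $H^*(\Cc;-)$. Its \textbf{complexity} is the total number of stalks in all degrees. The complex is \textbf{finite} if this number is finite.

\subsection{Overall contribution of the paper}\label{subsecContribution}

\begin{thm}\label{thmMain}
There is an algorithm which, given a Turing machine and its input, outputs a finite category $\Cc$ with the following properties.
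\begin{enumerate}
  \item If the machine halts, then $\Cc$ has a finite honest complex and is not acyclic.
  \item If the machine does not halt, then $\Cc$ has no finite honest complex and is acyclic.
\end{enumerate}
Hence acyclicity and the existence of a finite honest complex are both undecidable. Moreover, no computable function of the number of morphisms bounds the least complexity of a finite honest complex, when one exists. The same holds for the least $j>0$ with $H^j(\Cc;\ko)\neq0$.
\end{thm}

The difficulty persists when the structure is fixed and only the sheaf varies.

\begin{thm}\label{thmFixed}
\leavevmode
\begin{enumerate}
  \item There is a finite category $\Cc$ such that no algorithm decides, for a sheaf $D$ given by integer matrices, whether $H^j(\Cc;D)=0$ for all $j$.
  \item There is a finite-dimensional $\ko$-algebra $A$ such that no algorithm decides whether a finite-dimensional $A$-module, given by integer matrices, has finite projective dimension. The algebra has a basis in which every product of two basis elements is a basis element or zero.
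\end{enumerate}
\end{thm}

It also persists when there is only one object.

\begin{thm}\label{thmMonoid}
No algorithm decides from the multiplication table whether a finite monoid is acyclic over $\ko$. No algorithm decides whether it has finite cohomological dimension over $\ko$.
\end{thm}

Theorems~\ref{thmMain} and~\ref{thmFixed} are proved in subsection~\ref{subsecProofs}, and Theorem~\ref{thmMonoid} in Appendix~\ref{secMonoids}.

\section{An intuitive introduction to the construction}\label{secIntuition}

\begin{ex}[Loops iterate functors]
Over $\ko[x]/(x^2)$ the resolution of $\ko$ goes around the loop $x$ forever. Now replace $\ko$ by the algebra $\Lambda$ of a category without loops, and $x$ by a $\Lambda$-bimodule $M$ with $M^2=0$. Each passage around the loop then applies the functor $M\Lot_\Lambda-$, and the resolution of a module is finite exactly when some iterate kills it. We want this functor to perform one step of a machine.
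\end{ex}

\begin{ex}[Reading a bit]
A linear functor cannot inspect a matrix entry, but it can branch on a central involution. Let $w\in\Fo^n$ be a tape. On functions of $u\in\Fo^n$, translation by $w$ and multiplication by $(-1)^{u_1}$ have commutator $(-1)^{w_1}$. So the bit under the head is a commutator, and we need finitely many relations that force it to be central. Two copies of $\Fo^n$, coupled by the controlled-NOT map $(u,v)\mapsto(u,u+v)$, provide such relations.
\end{ex}

\begin{rem}[Growing the tape]
Moving the head and flipping a bit keep the dimension of the module fixed, so on their own they give only a finite automaton. Inserting a cell multiplies the dimension by $4$. The key point is that insertion is given by one formula, independent of $n$, which respects the same finitely many relations (Lemma~\ref{lemOperations}).
\end{rem}

\begin{rem}[Removing the coefficients]
The resulting functor involves sums, signs and denominators, while a category can only compose morphisms. We remove the coefficients by realizing chain complexes as chains of simplicial sets. Finally, we arrange that the constant sheaf has the initial configuration among its syzygies.
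\end{rem}

\section{Review of related work}\label{secReview}

\subsection{Poset level}
Algorithms for minimal resolutions on posets are given in~\cite{BD,BMM,AGMS}. Dey, Russold and Samaga~\cite{DRS} asked whether sheaf cohomology on arbitrary posets is NP-hard, and Russold~\cite{Russold} proved that it is. For clique complexes, nonvanishing of homology is PSPACE-complete~\cite{Rudolph}. All these problems are decidable, because the complexes involved are finite. The classical undecidability of contractibility for finite complexes comes from the fundamental group and does not affect homology.

\subsection{Algebra level}
Anick~\cite{Anick} proved undecidability results for Hilbert series of graded algebras and Poincar\'e series of loop spaces. They concern the values of Betti numbers, not the termination of a resolution. Over monomial algebras, finiteness of projective dimension is decidable~\cite{GHZ}. It is also decidable over any fixed algebra whose finite projective dimensions are bounded.

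The closest earlier work is therefore the counterexample to the finitistic dimension conjecture in~\cite{OA}. We describe it from memory, and no proof below relies on it. It selects representations of a finitely presented group by central involutions, transfers this process to a three-vertex algebra through a Verdier quotient, and passes to a square-zero extension. We owe this strategy, and in particular the method of Appendix~\ref{secDiagrams}, to that paper. Theorem~\ref{thmFixed}(2) implies its main result, for which we claim no novelty.

What we add is a selection process whose memory grows and which is universal (Appendix~\ref{secMachines}), and its realization by the constant sheaf on a finite category or monoid (Appendices~\ref{secPointed}--\ref{secMonoids}).

Several ingredients are older. Finitely presented groups with large centre go back to Abels~\cite{Abels}. Finitely presented algebras were encoded as localizations of finite-dimensional ones in~\cite{NRS}. The homological algebra of square-zero extensions is developed in~\cite{PR}.

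\subsection{Monoid level}
Fiedorowicz~\cite{Fied} found a five-element monoid whose nerve is a homotopy $2$-sphere. The construction in Appendix~\ref{secMonoids} extends his example.

\section{Proposals and problems}\label{secProblems}

Our proof uses characteristic zero to divide by $2$ and to realize chain complexes by spaces.

\begin{probl}
Prove Theorem~\ref{thmMain} over finite fields and over $\mathbb{Z}$.
\end{probl}

We control the resolutions of particular modules, not of all modules at once, so the next question is not settled here.

\begin{probl}
Is finiteness of the global dimension of a finite-dimensional algebra decidable?
\end{probl}

The categories we construct are very large, and we make no attempt to estimate their size.

\begin{probl}
Find natural classes of categories with non-invertible loops on which the construction of a minimal honest complex has a computable stopping rule.
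\end{probl}

\appendix

\section{Machines and representations}\label{secMachines}

In the appendices we work over $\Qo$, and extend scalars at the end. Modules are finite-dimensional. Complexes are graded homologically, and the shift $[1]$ raises degrees by one.

\subsection{Circular machines}

\begin{defin}\label{defMachine}
For a word $w\in\Fo^n$ with $n\geq1$, consider four \emph{operations}:
\begin{itemize}
  \item the flip $w\mapsto(w_1+1,w_2,\ldots,w_n)$;
  \item the rotation $\tau w=(w_n,w_1,\ldots,w_{n-1})$ and its inverse;
  \item the insertion $w\mapsto(0,w_1,\ldots,w_n)$.
\end{itemize}
A \emph{circular machine} is a finite set $\St$ of states, a state $\halt\in\St$, and a map $\nxt$ that assigns a state and an operation to each element of $(\St\setminus\{\halt\})\times\Fo$. A \emph{configuration} is a pair $\kappa=(q,w)$. If $\nxt(q,w_1)=(q',\omega)$, its \emph{successor} is $(q',\omega(w))$. If $q=\halt$, it has no successor. The \emph{run} of $\kappa$ is the sequence $\kappa_0=\kappa,\kappa_1,\ldots$ of successors.
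\end{defin}

\begin{rem}\label{remUniversal}
A circular machine can simulate a Turing machine. Encode the tape symbols by blocks of a fixed length, and write the visited part of the tape around the circle, with a reserved block between its two ends. Rotations and flips read a block, rewrite it, and move to a neighbouring block. On meeting the reserved block, the machine inserts a new block and makes it blank.

We fix one circular machine that simulates a universal Turing machine. From a Turing machine and its input one can then compute a configuration whose run is finite if and only if the Turing machine halts.
\end{rem}

\subsection{A group that reads the tape}

\begin{con}\label{conGroup}
Let $G$ be the group with generators $c$ and $x_i,y_i,b_i,t_i$ for $i=1,2$, and the following relations.
\begin{enumerate}
  \item Each generator of index $1$ commutes with each generator of index $2$.
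  \item $y_i^2=b_i^2=1$.
  \item $ca_1c^{-1}=a_1a_2$ and $ca_2c^{-1}=a_2$ for $a\in\{x,y\}$.
  \item $cb_1c^{-1}=b_1$ and $cb_2c^{-1}=b_1b_2$.
  \item $c$ commutes with $t_1t_2$.
\end{enumerate}
Let $G_i$ be the subgroup generated by the generators of index $i$.
\end{con}

\begin{lem}\label{lemCentral}
For $a\in\{x,y\}$, the commutator $z_a=[a_1,b_1]$ is central in $G$. It satisfies $z_a^2=1$ and $z_a=[a_2,b_2]$.
\end{lem}

\begin{proof}
The elements $a_1$ and $b_2$ commute. So do their conjugates by $c$, which are $a_1a_2$ and $b_1b_2$. By relation (1) this means $[a_1,b_1][a_2,b_2]=1$. Thus $z_a\in G_1\cap G_2$, and so $z_a$ commutes with $G_2$ and with $G_1$. Also $cz_ac^{-1}=[a_1a_2,b_1]=z_a$. Hence $z_a$ is central, and then $z_a^2=[a_1,b_1^2]=1$.
\end{proof}

\begin{con}\label{conModules}
For $w\in\Fo^n$, let $V_w$ have the basis $|u,v\rangle$ with $u,v\in\Fo^n$. Put
\begin{align*}
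x_1|u,v\rangle&=|u+w,v\rangle, & y_1|u,v\rangle&=|u+(1,0,\ldots,0),v\rangle,\\
b_1|u,v\rangle&=(-1)^{u_1}|u,v\rangle, & t_1|u,v\rangle&=|\tau u,v\rangle.
\end{align*}
The generators of index $2$ act in the same way on $v$, and $c|u,v\rangle=|u,u+v\rangle$. Relations (1)--(5) hold by direct substitution. The element $z_x$ acts by $(-1)^{w_1}$, and $z_y$ acts by $-1$.

Let $R=\frac{1-z_y}{2}\,\Qo G$. This is a direct factor of the group algebra, and each $V_w$ is an $R$-module. We use the same letters for the generators and their images in $R$.
\end{con}

\begin{lem}\label{lemOperations}
For each operation $\omega$ there is a homomorphism $\varphi_\omega\colon\Qo G\to R\otimes\Mat_d(\Qo)$, with $d\in\{1,4\}$, such that for every $w$ the space $V_w\otimes\Qo^d$, with $G$ acting through $\varphi_\omega$, is isomorphic to $V_{\omega(w)}$.
\end{lem}

\begin{proof}
\emph{Flip and rotations.} Take $d=1$ and fix all generators except $x_1,x_2$. For the flip, send $x_i$ to $x_iy_i$. For $\tau^{\pm1}$, send $x_i$ to $t_i^{\pm1}x_it_i^{\mp1}$. Only relation (3) needs attention. It holds for the flip because $x_1x_2y_1y_2=(x_1y_1)(x_2y_2)$. It holds for the rotations because they conjugate both $x_i$ by $(t_1t_2)^{\pm1}$, which commutes with $c$. In each case the new $x_i$ is the translation by $\omega(w)$.

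\emph{Insertion.} Let $\mathsf{y}_i,\mathsf{b}_i,\mathsf{c}\in\Mat_4(\Qo)$ be the matrices of $y_i,b_i,c$ in Construction~\ref{conModules} for $n=1$. The algebra $\Mat_4(\Qo)=\Mat_2(\Qo)\otimes\Mat_2(\Qo)$ is the universal algebra on two commuting pairs $(\mathsf{y}_i,\mathsf{b}_i)$ of anticommuting involutions. By Lemma~\ref{lemCentral}, the pairs $(y_i,b_i)$ satisfy these relations in $R$. This gives a homomorphism $\iota\colon\Mat_4(\Qo)\to R$ with $\iota(\mathsf{y}_i)=y_i$ and $\iota(\mathsf{b}_i)=b_i$. Relations (3) and (4) give
\begin{equation}\label{eqIota}
c\,\iota(m)\,c^{-1}=\iota(\mathsf{c}m\mathsf{c}^{-1})
\end{equation}
on the generators, hence for all $m$.

Let $\mathsf{s}_i$ be the operator on $\Qo^4\otimes\Qo^4$ that exchanges the $i$-th bits of the two factors, and put $s_i=(\iota\otimes\id)(\mathsf{s}_i)$. Define $\varphi_\omega$ by
\[
x_i\mapsto x_i\otimes1,\quad y_i\mapsto1\otimes\mathsf{y}_i,\quad b_i\mapsto1\otimes\mathsf{b}_i,\quad t_i\mapsto s_i(t_i\otimes1),\quad c\mapsto c\otimes\mathsf{c}.
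\]
All images are invertible. Those of index $i$ lie in the subalgebra generated by $G_i\otimes1$, $1\otimes\mathsf{y}_i$ and $1\otimes\mathsf{b}_i$. These two subalgebras commute, which gives relation (1). Relations (2)--(4) hold in each tensor factor separately.

For relation (5), the image of $t_1t_2$ is $s_1s_2(t_1t_2\otimes1)$. The operator $\mathsf{s}_1\mathsf{s}_2$ exchanges the two factors of $\Qo^4\otimes\Qo^4$, so it commutes with $\mathsf{c}\otimes\mathsf{c}$. By~\eqref{eqIota}, $s_1s_2$ commutes with $c\otimes\mathsf{c}$. So does $t_1t_2\otimes1$, and (5) follows.

Finally, regard the two bits of $\Qo^4$ as new coordinates $u_0,v_0$. On $V_w$ the element $\iota(m)$ acts as $m$ on the bits $u_1,v_1$. So $s_1$ exchanges $u_0$ and $u_1$, and the new $t_1$ acts by
\[
(u_0,u_1,\ldots,u_n)\mapsto(u_0,u_n,u_1,\ldots,u_{n-1})\mapsto(u_n,u_0,u_1,\ldots,u_{n-1}).
\]
This is the rotation of $n+1$ coordinates, and the same holds for $t_2$. The other generators visibly act as in $V_{(0,w)}$.
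\end{proof}

For a group $\Gamma$ and a homomorphism $\varphi\colon\Qo\Gamma\to\Mat_4(\Qo\Gamma)$, not necessarily unital, let $EV$ denote the space $\varphi(1)V^4$ with $\Gamma$ acting through $\varphi$.

\begin{prop}\label{propMachine}
There are a finitely presented group $\Gamma$, a homomorphism $\varphi$ as above, an idempotent $\pi\in\Qo\Gamma$, and nonzero $\Gamma$-modules $V_\kappa$ given by integer matrices computable from $\kappa$, such that:
\begin{enumerate}
  \item if $\kappa$ has a successor $\kappa_1$, then $EV_\kappa\cong V_{\kappa_1}$ and $\pi V_\kappa=0$;
  \item otherwise $EV_\kappa=0$ and $\pi V_\kappa=V_\kappa$.
\end{enumerate}
\end{prop}

\begin{proof}
Identify the states with distinct characters $q\colon H\to\{\pm1\}$ of a finite elementary abelian $2$-group $H$. Put $\Gamma=G\times H$, and let $V_{(q,w)}$ be $V_w$ with $H$ acting by $q$. Let $\pi_q\in\Qo H$ be the idempotent of the character $q$. For $\epsilon\in\Fo$, put $\pi_{q,\epsilon}=\pi_q(1+(-1)^\epsilon z_x)/2$. By Lemma~\ref{lemCentral} these are orthogonal central idempotents.

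Pad $\varphi_\omega$ with zeros when $d=1$, and define
\[
\varphi(g,h)=\sum_{\nxt(q,\epsilon)=(q',\omega)}\pi_{q,\epsilon}\,q'(h)\,\varphi_\omega(g),
\]
where the sum is over all pairs $(q,\epsilon)$ with $q\neq\halt$. This map is multiplicative. On $V_{(q,w)}$ the idempotent $\pi_{q,w_1}$ acts by $1$ and the others by $0$. The claim now follows from Lemma~\ref{lemOperations}, with $\pi=\pi_{\halt}$.
\end{proof}

\section{Representations and diagrams}\label{secDiagrams}

We now replace the infinite group by a finite category. Call a finite category \emph{directed} if its objects can be ordered so that every non-identity morphism goes strictly up. Its algebra has finite global dimension, and the indecomposable projective sheaves are the representable ones.

\begin{con}\label{conB}
Fix a finite presentation of $\Gamma$. Let $\Sigma\subset\Gamma$ consist of $1$, the generators, their inverses, and the values of all prefixes of the relators. Then a map $\theta$ from $\Sigma$ to a monoid extends to a homomorphism on $\Gamma$ provided that $\theta(1)=1$ and $\theta(a)\theta(b)=\theta(ab)$ whenever $a,b,ab\in\Sigma$.

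Let $B$ be the directed category with objects $0,1,2$ and
\[
B(0,1)=\Sigma,\qquad B(1,2)=\Sigma,\qquad B(0,2)=\Sigma\Sigma\subset\Gamma.
\]
Composition is multiplication in $\Gamma$. A $\Gamma$-module $V$ defines a sheaf $\widetilde V$ on $B$ with all three stalks equal to $V$.
\end{con}

\begin{prop}\label{propLift}
There are a bounded complex $T$ of $\Qo B$-bimodules and a bounded complex $W$ of right $\Qo B$-modules such that, for every $\Gamma$-module $V$:
\begin{enumerate}
  \item $T\Lot_B\widetilde V$ has homology $\widetilde{EV}$ in degrees $0$ and $1$, and none elsewhere;
  \item $W\Lot_B\widetilde V$ has homology $\pi V$ in degrees $0$ and $1$, and none elsewhere.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\mathcal K$ be the homotopy category of bounded complexes of projective right $\Qo B$-modules. Put $\ev_V=H_*(-\otimes_B\widetilde V)$. Call a morphism of $\mathcal K$ an \emph{equivalence} if every $\ev_V$ makes it invertible. Let $\mathcal Q$ be the Verdier quotient that inverts the equivalences. It is triangulated, it has the same objects as $\mathcal K$, and each $\ev_V$ descends to it.

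We use two standard facts from the calculus of fractions~\cite[Ch.~2]{Neeman}. Finitely many morphisms of $\mathcal Q$ with the same target lift to $\mathcal K$ after composition with one equivalence out of that target. Finitely many morphisms of $\mathcal K$ with the same target that vanish in $\mathcal Q$ are killed by one such equivalence.

\emph{Step 1: the group acts in $\mathcal Q$.} Let $P_i$ be the right projective with $P_i\otimes_BD=D(i)$. Each $a\in\Sigma$ gives maps $a'\colon P_0\to P_1$ and $a''\colon P_1\to P_2$, and $1'$, $1''$ are equivalences. Put $\theta(a)=(1')^{-1}a'$. The identity $a''1'=1''a'$ gives $a''b'=1''1'\theta(a)\theta(b)$. If $ab\in\Sigma$, then also $a''b'=1''(ab)'=1''1'\theta(ab)$. So $\theta$ extends to a ring homomorphism $\Qo\Gamma\to\End_{\mathcal Q}(P_0)$, which $\ev_V$ turns into the given action on $V$. In this way each $\varphi(g)$ becomes an endomorphism of $U=P_0^4$.

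\emph{Step 2: the image of an idempotent.} Put $e=\varphi(1)$ and choose a distinguished triangle
\[
U\xrightarrow{1-e}U\xrightarrow{\ i\ }Z\xrightarrow{\ p\ }U[1]
\]
in $\mathcal Q$. Since $e(1-e)=(1-e)e=0$, there are $r\colon Z\to U$ and $s\colon U[1]\to Z$ with $ri=e$ and $ps=e[1]$. Replace $r$ by $er$, and then $s$ by $s-irs$. Now also $rs=0$, while $pi=0$ holds in any triangle. Therefore
\[
\psi(g)=i\,\varphi(g)\,r+s\,\varphi(g)[1]\,p
\]
satisfies $\psi(g)\psi(h)=\psi(gh)$, $r\psi(g)=\varphi(g)r$ and $p\psi(g)=\varphi(g)[1]p$. By the long exact sequence, $\ev_V(Z)$ lies in degrees $0$ and $1$. The maps $r$ and $p$ identify these two parts with $eV^4=EV$, and $\psi(g)$ acts on both as $g$.

Applying the same step to $P_0$ and the idempotent $\pi$ gives the complex $W$.

\emph{Step 3: lifting up to homotopy.} Put $Z_0=Z$. Choose an equivalence $\sigma_1\colon Z\to Z_1$ and chain maps $f_b\colon Z_0\to Z_1$ representing $\sigma_1\psi(b)$, for $b\in\Sigma$. Then choose an equivalence $\sigma_2\colon Z\to Z_2$ and chain maps $h_a\colon Z_1\to Z_2$ representing $\sigma_2\psi(a)\sigma_1^{-1}$. In $\mathcal Q$ we have $h_af_b=\sigma_2\psi(ab)$. After composing $\sigma_2$ and all $h_a$ with a further equivalence, the homotopy class of $h_af_b$ depends only on the product $ab$.

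\emph{Step 4: strict commutativity.} Add to $Z_1$ the cone of the identity of $\Qo\Sigma\otimes Z_0$. Add the inclusion into this cone to $f=(f_b)\colon\Qo\Sigma\otimes Z_0\to Z_1$, and extend each $h_a$ by zero. Nothing changes in $\mathcal K$, but $f$ is now split injective in each degree. Let $\mathrm{Rel}$ be the kernel of the multiplication $\Qo\Sigma\otimes\Qo\Sigma\to\Qo[\Sigma\Sigma]$. The chain map
\[
j\colon\mathrm{Rel}\otimes Z_0\longrightarrow\Qo\Sigma\otimes\Qo\Sigma\otimes Z_0\xrightarrow{1\otimes f}\Qo\Sigma\otimes Z_1
\]
has a degreewise retraction $\rho$.

By Step 3, the map $h=(h_a)\colon\Qo\Sigma\otimes Z_1\to Z_2$ satisfies $hj=d\eta+\eta d$ for some $\eta$. Replace $h$ by the homotopic map $h-d\eta\rho-\eta\rho d$. Then $hj=0$. So $Z_0,Z_1,Z_2$, with the maps $f_b$ and $h_a$, form a functor from $B$ to complexes of projective right modules. This is $T$. The equivalences $\id,\sigma_1,\sigma_2$ and Step 2 identify the homology of $T\otimes_B\widetilde V$ as claimed.
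\end{proof}

We write $T^k\widetilde V$ and $WT^k\widetilde V$ for the iterated derived tensor products.

\begin{lem}\label{lemIterate}
For $k\geq0$, the complex $T^k\widetilde V$ is exact if and only if $E^kV=0$. The complex $WT^k\widetilde V$ is exact if and only if $\pi E^kV=0$.
\end{lem}

\begin{proof}
We show, for all $V$, that $T^k\widetilde V$ has no homology in negative degrees, has $H_0=\widetilde{E^kV}$, and is exact if $H_0=0$. This is clear for $k=0$. For the inductive step, apply $T^{k-1}$ to the truncation triangle
\[
\widetilde{EV}[1]\to T\widetilde V\to\widetilde{EV}
\]
and use the long exact sequence. The same induction, starting from Proposition~\ref{propLift}(2), treats $WT^k\widetilde V$, with $H_0=\pi E^kV$.
\end{proof}

\section{Diagrams of pointed sets}\label{secPointed}

For a pointed set $Y$, let $\widetilde\Qo Y$ be the vector space on $Y$ modulo the base point. Let $\Delta_N$ be the directed category of the ordered sets $[0],\ldots,[N]$ and injective monotone maps. A functor $Y$ from $I\times\Delta_N^{\op}$ to finite pointed sets gives a complex
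\[
\widetilde\Qo Y_N\to\cdots\to\widetilde\Qo Y_0
\]
of sheaves on $I$, whose differential is the alternating sum of the face maps. We call it the \emph{face complex} of $Y$.

\begin{prop}\label{propRealize}
Let $I$ be a directed category and $X$ a bounded complex of sheaves on $I$. For some $n,N\geq0$, the complex $X[n]$ is isomorphic in the derived category to the face complex of a functor from $I\times\Delta_N^{\op}$ to finite pointed sets. Such a functor can be computed from $X$.
\end{prop}

\begin{proof}
Call a functor from $I$ to pointed sets \emph{free} if it is a finite wedge of functors $I(i,-)_+$. We first realize a shift of $X$ as the reduced chains of a functor $Y$ from $I$ to finite pointed simplicial sets, free in each simplicial degree.

Replace $X$ by a bounded complex of sums of representables, and induct on the number of summands. The zero complex is realized by the point. Otherwise $X$ is the cone of a map $\Qo I(i,-)[j]\to X'$, where $X'$ has fewer summands. This map is a class $u\in H_j(X'(i))$. Suppose $Y'$ realizes $X'[n]$.

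By Serre's theorem~\cite{Serre}, the Hurewicz map from stable homotopy to reduced homology is a rational isomorphism. So, after suspending $Y'$ and increasing $n$, a nonzero multiple of $u$ comes from $\pi_{j+n}Y'(i)$. By simplicial approximation~\cite{Kan}, it is represented by a pointed simplicial map $S\to Y'(i)$ from a finite simplicial sphere. Let $Y$ be the reduced mapping cone of the induced map $I(i,-)_+\wedge S\to Y'$. Its chains form the cone of a nonzero multiple of $u[n]$, which is isomorphic to $X[n]$. Suspensions and mapping cones preserve degreewise freeness, so the induction is complete.

Now forget the degeneracies of $Y$. The unnormalized complex $K_m=\widetilde\Qo Y_m$ consists of projective sheaves and is exact in large degrees. Since $\Qo I$ has finite global dimension, for large $N$ the sheaf $Z$ of cycles in $K_{N-1}$ is projective, and $K_N\to Z$ is onto. Among the free generators of $Y_N$, choose a subset whose boundaries form a basis of $Z/\rad Z$. The corresponding sum of representables is a projective cover of $Z$, hence maps isomorphically onto $Z$. Keep only these wedge summands in degree $N$, keep all lower degrees, and discard the higher ones. The resulting face complex is a subcomplex of $K$ with the same homology.

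For computability, compute a finite projective resolution $F$ of $X$. Enumerate all $n$, $N$, $Y$ and all rational chain maps from $F[n]$ to the face complex of $Y$, until one is a quasi-isomorphism.
\end{proof}

\section{Sheaf cohomology}\label{secCohomology}

\subsection{Square-zero extensions}

Let $\Lambda$ be a finite-dimensional algebra, $M$ a bimodule, and $A=\Lambda\oplus M$ the algebra with $M^2=0$. We regard $\Lambda$-modules as $A$-modules killed by $M$. Write $\Phi=M\Lot_\Lambda-$. The next lemma is classical, cf.~\cite{PR}.

\begin{lem}\label{lemBar}
For a right $\Lambda$-module $X'$ and a left $\Lambda$-module $X$,
\[
\Tor^A_j(X',X)\cong\bigoplus_{k\geq0}H_{j-k}\bigl(X'\Lot_\Lambda\Phi^kX\bigr).
\]
\end{lem}

\begin{proof}
Split the bar complex $\bigoplus_mX'\otimes A^{\otimes m}\otimes X$ according to the number $k$ of factors from $M$. The products $X'M$, $MM$ and $MX$ vanish, and all other face maps preserve $k$. So the $k$-th summand is the total complex of $k+1$ bar constructions over $\Lambda$, placed between $X',M,\ldots,M,X$ and shifted by $k$. This computes the derived tensor product.
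\end{proof}

\subsection{The algebra of a configuration}

\begin{con}\label{conAlgebra}
Fix a configuration $\kappa$. Adjoin an isolated object to $B$ in two ways: $B^-=B\sqcup\{\src\}$ and $B^+=B\sqcup\{\snk\}$. Consider the complex of sheaves on $(B^-)^{\op}\times B^+$ which is
\[
T\text{ on }B^{\op}\times B,\qquad W\text{ on }B^{\op}\times\{\snk\},\qquad\widetilde V_\kappa\text{ on }\{\src\}\times B,
\]
and zero at $(\src,\snk)$. Let $Y$, $n$, $N$ realize it as in Proposition~\ref{propRealize}. Form the directed category
\[
L=B\sqcup\{\src\}\sqcup\{\snk\}\sqcup(B^+\times\Delta_N^{\op}).
\]
Define pointed sets $M_0(c,c')$, contravariant in $c\in L$ and covariant in $c'\in L$, by
\begin{align*}
M_0\bigl(j,(j',[m])\bigr)&=Y_m(j,j') &&\text{for }j\in B^-,\ j'\in B^+,\\
M_0\bigl((j,[m]),j'\bigr)&=B^+(j,j')_+ &&\text{for }j,j'\in B^+.
\end{align*}
In the second line $\Delta_N$ acts trivially. All other values are a point. Put
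\[
\Lambda=\Qo L,\qquad M=\widetilde\Qo M_0,\qquad A_\kappa=\Lambda\oplus M.
\]

Call the morphisms of $L$ and the non-base points of $M_0$ \emph{arrows}. They form a basis of $A_\kappa$, and a product of two arrows is an arrow or zero. The non-identity arrows span the radical. No such arrow enters $\src$ or leaves $\snk$. The simple modules, left or right, are the one-dimensional Dirac modules $\delta_c$ for $c\in L$.
\end{con}

\begin{prop}\label{propAlgebra}
Let $A=A_\kappa$. Let $X=\widetilde V_\lambda$ for any configuration $\lambda$, or let $X=\delta_{\src}$ and $\lambda=\kappa$.
\begin{enumerate}
  \item If the run of $\lambda$ is infinite, then $\pd_AX=\infty$ and $\Tor_*^A(\delta_{\snk},X)=0$.
  \item If the run ends with $\lambda_r$, then $2r\leq\pd_AX<\infty$. Moreover $\Tor_*^A(\delta_{\snk},X)$ is nonzero and lies in degrees greater than $2r$.
\end{enumerate}
\end{prop}

\begin{proof}
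The constant sheaf on $\Delta_N$ is resolved by the representables $\Qo\Delta_N([m],-)$ for $0\leq m\leq N$, with alternating differential: at $[l]$ this is the chain complex of the $l$-simplex. Hence the derived tensor product of the two parts of $M$ over $B^+\times\Delta_N^{\op}$ is the face complex of $Y$. It follows that $\Phi^2\delta_{\src}\cong\widetilde V_\kappa[n]$. It also follows that, for a complex $D$ on $B$,
\[
\Phi^2D\cong TD[n]\oplus WD[n],
\]
with the first summand on $B$ and the second at $\snk$. The functor $\Phi$ kills everything supported at $\snk$. Odd powers of $\Phi$ applied to $X$ are supported on $B^+\times\Delta_N^{\op}$.

Take $X=\widetilde V_\lambda$. The part of $\Phi^{2k}X$ on $B$ is a shift of $T^k\widetilde V_\lambda$. The part of $\Phi^{2k+2}X$ at $\snk$ is a shift of $WT^k\widetilde V_\lambda$. By Proposition~\ref{propMachine} and Lemma~\ref{lemIterate}, the first is nonzero exactly when $\lambda_k$ exists. The second is nonzero exactly when $\lambda_k$ exists and is the last configuration.

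Now apply Lemma~\ref{lemBar}, noting that each $\Phi^kX$ has its homology in nonnegative degrees. Since $\snk$ is isolated in $L$, taking $X'=\delta_{\snk}$ extracts the part at $\snk$. This gives both claims about $\Tor$. Taking $X'=\Lambda$ shows that $\pd_AX\geq2k$ whenever $\lambda_k$ exists.

If the run ends with $\lambda_r$, then $\Phi^{2r+3}X=0$. As $\Lambda$ has finite global dimension, $\Tor^A_j(\delta_c,X)$ then vanishes for all $c$ and all large $j$. So $\pd_AX<\infty$.

For $X=\delta_{\src}$ the argument is the same, with two extra applications of $\Phi$ at the start.
\end{proof}

\subsection{The category of a configuration}

\begin{con}\label{conCategory}
The category $\Cc_\kappa$ has the objects of $L$ and one more object $o$. Its morphisms are the arrows, together with one \emph{null morphism} $0_{c,c'}\colon c\to c'$ for each pair with $c\neq\snk$ and $c'\neq\src$. The identity of $o$ is $0_{o,o}$.

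Two composable arrows compose as in $A_\kappa$ if their product there is nonzero. Every other composite is null. The required null morphism exists because only identities enter $\src$ or leave $\snk$. Associativity follows from that of $A_\kappa$.

An $A_\kappa$-module becomes a sheaf on $\Cc_\kappa$ if we put the zero stalk at $o$ and let null morphisms act by zero. This functor is exact and fully faithful.
\end{con}

\begin{prop}\label{propCategory}
Write $A=A_\kappa$ and $\Cc=\Cc_\kappa$.
\begin{enumerate}
  \item If $D$ is an $A$-module with $D(\src)=0$, then $H^j(\Cc;D)\cong\Ext^j_A(\delta_{\src},D)$ for all $j$.
  \item $H^0(\Cc;\Qo)=\Qo$, and $H^j(\Cc;\Qo)\cong\Tor_j^A(\delta_{\snk},\delta_{\src})^*$ for $j\geq1$.
  \item $\Cc$ has a finite honest complex if and only if $\pd_A\delta_{\src}<\infty$. Every honest complex has complexity at least $\pd_A\delta_{\src}$.
\end{enumerate}
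\end{prop}

\begin{proof}
Let $P_c=A\id_c$ be the indecomposable projective $A$-modules, and let $O=\Qo\Cc(o,-)$. For $c\in L\setminus\{\src,\snk\}$, the object $o$ is a retract of $c$. The resulting summand $O$ of $\Qo\Cc(c,-)$ is spanned by the null morphisms, so
\begin{equation}\label{eqSplit}
\Qo\Cc(c,-)\cong P_c\oplus O.
\end{equation}
Also $\Qo\Cc(\snk,-)=P_{\snk}$. Thus $P_c$ is a projective sheaf on $\Cc$ for every $c\neq\src$.

Every object receives a morphism from $\src$, so the augmentation $\Qo\Cc(\src,-)\to\Qo$ is onto. Its kernel has the basis $f-0_{\src,c}$, where $f\colon\src\to c$ runs over the non-identity arrows. Hence the kernel is isomorphic to $\rad P_{\src}$.

Let $F_\bullet$ be the minimal projective resolution of $\delta_{\src}$ over $A$. For $j\geq1$, the term $F_j$ is a sum of modules $P_c$ with $c\neq\src$, because no non-identity arrow enters $\src$. Therefore
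\begin{equation}\label{eqResolution}
\cdots\to F_2\to F_1\to\Qo\Cc(\src,-)\to\Qo\to0
\end{equation}
is a projective resolution of the constant sheaf. Applying $\Hom(-,D)$ gives (1).

For (2), apply $\Hom(-,\Qo)$. The term of degree $0$ is spanned by the augmentation, which is a cocycle. By~\eqref{eqSplit}, $\Hom(P_c,\Qo)=0$ for $c\neq\src,\snk$. So for $j\geq1$ the inclusion $\delta_{\snk}\subset\Qo$ identifies $\Hom(F_j,\Qo)$ with $\Hom(F_j,\delta_{\snk})$. The cohomology in degree $j\geq1$ is therefore $\Ext_A^j(\delta_{\src},\delta_{\snk})$, which is dual to the stated $\Tor$ group.

For (3), suppose~\eqref{eqResolution} is finite. For each $j\geq1$ with $F_j\neq0$, add sufficiently many copies of the exact complex $O\xrightarrow{\id}O$ in degrees $j+1$ and $j$. By~\eqref{eqSplit}, this gives a finite resolution of $\Qo$ by finite sums of representables. By the Yoneda lemma, applying $\Hom(-,D)$ to it gives a finite honest complex.

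Conversely, let $1\leq j\leq\pd_A\delta_{\src}$. By (1) and minimality, $H^j(\Cc;\delta_c)\neq0$ for some $c\neq\src$. So every honest complex has a stalk in degree $j$.
\end{proof}

\subsection{Proofs of the main theorems}\label{subsecProofs}

Extension of scalars from $\Qo$ to $\ko$ preserves minimal resolutions over $A_\kappa$, because all simple modules are one-dimensional. So Proposition~\ref{propAlgebra} holds over $\ko$. The proof of Proposition~\ref{propCategory} works over any field.

\begin{proof}[Proof of Theorem~\ref{thmMain}]
The circular machine, the category $B$ and the complexes $T$, $W$ are fixed finite data. Given a Turing machine and its input, compute $\kappa$ as in Remark~\ref{remUniversal}. Then compute $\widetilde V_\kappa$, the functor $Y$ from Proposition~\ref{propRealize}, and the composition table of $\Cc_\kappa$. Claims (1) and (2) follow from Proposition~\ref{propCategory} and from Proposition~\ref{propAlgebra} with $X=\delta_{\src}$.

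Suppose the run of $\kappa$ ends with $\kappa_r$. By the same propositions, every honest complex has complexity at least $2r$, and the first positive degree with nonzero cohomology exceeds $2r$. A computable bound on either number would give a computable bound on $r$, and so would decide the halting problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmFixed}]
Fix any $\kappa$ and let $A=\ko\otimes A_\kappa$. By Proposition~\ref{propAlgebra}, the module $\widetilde V_\lambda$ has finite projective dimension exactly when the run of $\lambda$ is finite. This proves (2).

The category $\Cc_\kappa^{\op}$ arises from $A^{\op}$ by Construction~\ref{conCategory}, with $\src$ and $\snk$ exchanged. The proof of Proposition~\ref{propCategory}(1) therefore gives
\[
H^j(\Cc_\kappa^{\op};\widetilde V_\lambda^{\,*})\cong\Ext^j_{A^{\op}}(\delta_{\snk},\widetilde V_\lambda^{\,*})\cong\Tor_j^A(\delta_{\snk},\widetilde V_\lambda)^*.
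\]
By Proposition~\ref{propAlgebra}, these groups all vanish exactly when the run of $\lambda$ is infinite. This proves (1).
\end{proof}

\section{Finite monoids}\label{secMonoids}

\begin{con}
Let $S$ be the monoid formed by the arrows of $A_\kappa$, a zero, and a new identity $1$. Then $\ko S\cong A\times\ko\times\ko$, where $A=\ko\otimes A_\kappa$.

Let $X=\{\xi,*\}$ be the left $S$-set on which $1$ and $\id_{\src}$ act identically and all other elements act as the constant map to $*$. This is an action, because a product lies in $\{1,\id_{\src}\}$ exactly when both factors do. Define a right $S$-set $X'=\{\xi',*\}$ in the same way from $\id_{\snk}$. Let $\mathcal M_\kappa=S\sqcup(X\times X')$ be the monoid with
\[
s(x,x')=(sx,x'),\qquad(x,x')s=(x,x's),\qquad(x,x')(y,y')=(x,y').
\]
\end{con}

\begin{proof}[Proof of Theorem~\ref{thmMonoid}]
Put $\Omega=\ko\mathcal M_\kappa$ and $e=(\xi,\xi')$. Since $e$ is idempotent, the modules $\ko X\cong\Omega e$ and $\ko X'\cong e\Omega$ are projective. The ideal $K=\ko[X\times X']$ is isomorphic to $\ko X\oplus\ko X$ as a left module. It satisfies $K^2=K$ and $\Omega/K=\ko S$.

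Hence $\pd_\Omega\ko S\leq1$ and $\Tor_1^\Omega(\ko S,\ko S)=K/K^2=0$. Resolving by free $\ko S$-modules, we get $\ko S\Lot_\Omega Z\cong Z$ for every $\ko S$-module $Z$. So $\Tor$ groups between $A$-modules are the same over $A$ and over $\Omega$, and every $A$-module $Z$ satisfies
\[
\pd_AZ\leq\pd_\Omega Z\leq\pd_AZ+1.
\]

The augmentations give exact sequences of left and of right $\Omega$-modules,
\[
0\to\delta_{\src}\to\Omega e\to\ko\to0,\qquad0\to\delta_{\snk}\to e\Omega\to\ko\to0.
\]
By the first, $\mathcal M_\kappa$ has finite cohomological dimension if and only if $\pd_A\delta_{\src}<\infty$. Since $e\delta_{\src}=0$, the second gives $\ko\Lot_\Omega\delta_{\src}\cong(\delta_{\snk}\Lot_A\delta_{\src})[1]$. Since $\ko\otimes_\Omega\Omega e=\ko$, the first then gives
\[
H_j(\mathcal M_\kappa;\ko)\cong\Tor^A_{j-2}(\delta_{\snk},\delta_{\src})\qquad\text{for }j\geq1.
\]
By Proposition~\ref{propAlgebra}, the monoid $\mathcal M_\kappa$ has finite cohomological dimension exactly when the run of $\kappa$ is finite, and it is acyclic exactly when the run is infinite. Its multiplication table is computable from $\kappa$.
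\end{proof}

\begin{thebibliography}{99}

\bibitem{Abels} H.~Abels, \emph{An example of a finitely presented solvable group}, in: Homological Group Theory, London Math. Soc. Lecture Note Ser. 36, 1979, 205--211.

\bibitem{Anick} D.~Anick, \emph{Diophantine equations, Hilbert series, and undecidable spaces}, Ann. of Math. 122 (1985), 87--112.

\bibitem{AGMS} A.~Ayzenberg, T.~Gebhart, G.~Magai, G.~Solomadin, \emph{Sheaf theory: from deep geometry to deep learning}, arXiv:2502.15476.

\bibitem{BMM} V.~Bekkert, J.~W.~MacQuarrie, J.~Marques, \emph{Projective resolutions of simple modules and Hochschild cohomology for incidence algebras}, arXiv:2411.07910.

\bibitem{BD} A.~Brown, O.~Draganov, \emph{Computing minimal injective resolutions of sheaves on finite posets}, arXiv:2112.02609.

\bibitem{DRS} T.~K.~Dey, F.~Russold, S.~N.~Samaga, \emph{Efficient algorithms for complexes of persistence modules with applications}, arXiv:2403.10958.

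\bibitem{Fied} Z.~Fiedorowicz, \emph{A counterexample to a group completion conjecture of J.~C.~Moore}, Algebr. Geom. Topol. 2 (2002), 33--35.

\bibitem{GHZ} E.~L.~Green, D.~Happel, D.~Zacharia, \emph{Projective resolutions over Artin algebras with zero relations}, Illinois J. Math. 29 (1985), 180--190.

\bibitem{Kan} D.~M.~Kan, \emph{On c.s.s. complexes}, Amer. J. Math. 79 (1957), 449--476.

\bibitem{Neeman} A.~Neeman, \emph{Triangulated Categories}, Ann. of Math. Studies 148, Princeton, 2001.

\bibitem{NRS} A.~Neeman, A.~Ranicki, A.~Schofield, \emph{Representations of algebras as universal localizations}, Math. Proc. Cambridge Philos. Soc. 136 (2004), 105--117.

\bibitem{OA} OpenAI, \emph{An algebra of infinite little finitistic dimension}, preprint, 2026. Cited from memory; title and contents not checked against the text.

\bibitem{PR} I.~Palm\'er, J.-E.~Roos, \emph{Explicit formulae for the global homological dimensions of trivial extensions of rings}, J. Algebra 27 (1973), 380--413.

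\bibitem{Rudolph} D.~Rudolph, \emph{Towards a universal gateset for $\mathsf{QMA}_1$}, arXiv:2411.02681.

\bibitem{Russold} F.~Russold, \emph{The complexity of computing homology and homotopy groups of finite topological spaces}, arXiv:2612.05892.

\bibitem{Serre} J.-P.~Serre, \emph{Groupes d'homotopie et classes de groupes ab\'eliens}, Ann. of Math. 58 (1953), 258--294.

\end{thebibliography}

\end{document}
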